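# The Optimal Size of Robust Finite Uniform Bisimulations for Separated Systems with Finite Input Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Tarraf showed that a Schur stable, invertible linear system with a finite input alphabet has arbitrarily fine finite uniform bisimulations if it is *separated*, meaning that different inputs map its attractor to disjoint sets. We determine how small such bisimulations can be when their classes are open, cover the attractor, and have diameter at most $\epsilon$. For every separated system, the least number of classes is within a system-dependent constant factor of the $\epsilon$-covering number of the attractor, and is therefore $O(\epsilon^{-n})$ in dimension $n$. This also holds for separated bi-Lipschitz contractions. Two lower bounds limit the improvement. For a family of separated planar systems, the classes require $\Omega(\epsilon^{-\kappa})$ convex pieces, where $\kappa$ is the exponent of the earlier construction and can be arbitrarily large. Without separation, the least number of classes for a scalar system with three inputs can be finite for every $\epsilon$ and yet exceed any prescribed function along a sequence $\epsilon\to0$.

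## 1 Introduction

The usefulness of a finite state model depends on how its size grows with its accuracy $\epsilon$. For contracting systems with finitely many inputs, there are two standard constructions. One rounds the state to a grid, and gives an approximate bisimulation with $O(\epsilon^{-n})$ states on a bounded region [3]. The other stores the most recent inputs [2, 4]. For a linear system with state matrix $A$ and $q$ inputs, it uses roughly $\epsilon^{-\kappa}$ states, where

$$\kappa=\frac{\log q}{\log(1/\rho(A))}. \tag{1}$$

This exponent is not bounded in terms of $n$ and $q$.

In [1], Fan and Tarraf obtain *exact* models of the second kind. Their Theorem 3 shows that separated linear systems admit finite uniform bisimulations with arbitrarily many classes, and their Remark 1 observes that the classes can be made arbitrarily small. Their Algorithm 2 uses $\Omega(\epsilon^{-\kappa})$ classes to reach diameter $\epsilon$.

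In this paper we ask how much of this cost is necessary. We work with *robust* bisimulations, whose classes are open and cover the attractor. Our contributions are as follows.

1. For separated bi-Lipschitz contracting systems, including all those of [1, Theorem 3], we show that the least number of classes has the order of the covering number of the attractor.
2. To do so, we construct observers whose state depends on finitely many past inputs and whose size has optimal order. These exist for every Schur stable linear system, separated or not.
3. For a family of planar systems, we show that the exponent $\kappa$ is optimal if one counts convex pieces instead of classes.
4. We show that if separation is replaced by the weakest condition under which arbitrarily fine robust bisimulations exist, no general bound on their growth remains.

*Paper Organization:* Section 2 introduces the notions we use, and Section 3 poses the problems and discusses earlier work. The results are stated in Section 4, the constructions in Section 5, and the proofs in Section 6. Sections 7 and 8 contain examples and conclusions.

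*Notation:* We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and measure distances and diameters in it. The spectral radius of $A$ is $\rho(A)$. Length means one-dimensional Euclidean Hausdorff measure. Floors of vectors are taken coordinatewise, and $\mathbf 1=(1,\dots,1)^T$. Constants in $O$, $\Omega$ and $\Theta$ may depend on the system, but not on $\epsilon$.

## 2 Finite Uniform Bisimulations

### 2.1 Proposed Notions

Consider the system

$$x_{t+1}=f_{u_t}(x_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U,\quad |\mathcal U|=q<\infty, \tag{2}$$

where the maps $f_u$ are contractions in a common norm $\|\cdot\|_*$. For a word $w=w_1\cdots w_k$, put $|w|=k$ and $f_w=f_{w_k}\circ\cdots\circ f_{w_1}$. The *attractor* is the unique nonempty compact set $K$ with $K=\bigcup_u f_u(K)$ [8]. We assume that it has more than one point.

**Definition 1** ([1]). A *finite uniform bisimulation* is a partition of an invariant set into finitely many classes, at least two, such that every $f_u$ maps every class into a single class.

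**Definition 2.** A finite uniform bisimulation is *robust* if its classes are open in $\mathbb R^n$ and cover $K$. It is *$\epsilon$-fine* if every class has diameter at most $\epsilon$. We write $R(\epsilon)$ for the least number of classes of an $\epsilon$-fine robust bisimulation, with $R(\epsilon)=\infty$ if there is none.

Robustness ensures that the class of a state in $K$ can be read from any sufficiently accurate measurement.

Let $\nu(\epsilon)$ be the least number of sets of diameter at most $\epsilon$ that cover $K$. Clearly $R(\epsilon)\ge\nu(\epsilon)$. Subdividing cubes gives, for every positive integer $h$,

$$\nu(\epsilon/h)\le h^n\nu(\epsilon). \tag{3}$$

### 2.2 Deterministic Finite State Models

Each two-sided input sequence determines a unique trajectory $(x_t)_{t\in\mathbb Z}$ in $K$, and every point of $K$ occurs as $x_0$ for some sequence. We call an input sequence together with this trajectory a *history*.

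**Definition 3.** An *observer with memory $k$* consists of a state $\sigma_t$ and an estimate $\hat x_t$, given by time-invariant rules, such that on all histories:

- $\sigma_t$ is a function of $(u_{t-k},\dots,u_{t-1})$;
- $\sigma_{t+1}$ is a function of $(\sigma_t,u_t)$;
- $\hat x_t$ is a function of $\sigma_t$.

Its *size* is the number of values that $\sigma_t$ takes. Its *error* is the supremum of $\|\hat x_t-x_t\|$ over all histories.

An observer is thus a definite automaton [7] with an output. Finite memory cannot be avoided here, because the machine induced by a robust bisimulation forgets its initial state (Lemma 5). Grid models generally do not. For instance, rounding $z\mapsto0.9z$ to the nearest integer fixes each of $0,\pm1,\dots,\pm4$.

## 3 Problem Setup and Formulation

### 3.1 Systems of Interest & Problem Statement

Our main interest is in linear systems,

$$f_u(x)=Ax+Bu,\qquad \mathcal U\subset\mathbb R^m,\qquad \rho(A)<1. \tag{4}$$

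If $\|A^p\|\le1/8$, these maps are contractions in the polyhedral norm $\|x\|_*=\max_{0\le j<p}8^{j/p}\|A^jx\|$. When $0\in\mathcal U$, the attractor is the closure of the set of forced responses studied in [1].

**Definition 4.** System (2) is *bi-Lipschitz* if, for some $\Lambda\ge1$ and all $x,y,u$,

$$\|x-y\|\le\Lambda\|f_u(x)-f_u(y)\|. \tag{5}$$

It is *separated* if it is bi-Lipschitz and the sets $f_u(K)$ are pairwise disjoint.

Bi-Lipschitz maps of $\mathbb R^n$ are open, by invariance of domain. System (4) is bi-Lipschitz exactly when $A$ is invertible. For (4) with $0\in\mathcal U$, being separated is precisely the hypothesis of [1, Theorem 3].

**Problem 1.** How does $R(\epsilon)$ grow for a separated system, and how complicated must the classes be?

For a bi-Lipschitz system, $R(\epsilon)$ is finite for all $\epsilon$ exactly when $K$ is totally disconnected (Lemma 4). This suggests a second question.

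**Problem 2.** Does total disconnectedness alone give a bound on the growth of $R(\epsilon)$?

### 3.2 Comparison with Existing Work

- Algorithm 2 of [1] returns $q^{\eta+1}$ open classes, where $\eta$ is a chosen depth. They cover $K$ whenever its stopping test holds strictly. Each is a translate of the image under $A^\eta$ of one of $q$ fixed open sets, so its diameter is $\Omega(\rho(A)^\eta)$. This gives the count $\Omega(\epsilon^{-\kappa})$. We know of no earlier improvement of this exponent for these systems.
- The models in [3, 4] are approximate bisimulations, and the finite input observers of [2] store entire input words. The exact bisimulations of [5] concern switched systems without additive inputs. The recent size bounds of [6] concern the average distortion of abstractions of autonomous systems.
- Our construction uses three familiar ideas: shifted grids [10], Dirichlet's pigeonhole argument, and the transposed form of a finite impulse response filter. Its new feature is a chain of quantizers whose total overhead stays bounded as the chain grows.
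- Our planar attractors are of the type studied in [11], and the covering argument for them is inspired by blenders [12]. Our scalar family is Kenyon's [9]. Lemmas 4 and 5 are versions of standard facts about attractors [13] and definite automata [7].

## 4 Statement of Main Results

### 4.1 Optimal Constructions

**Theorem 1.** Suppose that the system is either of the form (4), with arbitrary real data, or of the form (2) and separated. There is a constant $C$ such that, for all sufficiently small $\epsilon$, some observer has error at most $\epsilon$, memory at most $C\log(1/\epsilon)$, and size at most $C\nu(\epsilon)$. Every observer with error at most $\epsilon$ has size at least $2^{-n}\nu(\epsilon)$.

Under separation, these observers yield exact bisimulations.

**Theorem 2.** For every separated system (2), there is a constant $C$ such that

$$\nu(\epsilon)\le R(\epsilon)\le C\nu(\epsilon)$$

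for all sufficiently small $\epsilon$. In particular, $R(\epsilon)=O(\epsilon^{-n})$. For a separated linear system, the upper bound is attained by classes that are finite unions of open polytopes, with $\epsilon^{-O(1)}$ polytopes in total.

### 4.2 Lower Bounds

The reduction in the number of classes does not extend to their geometry.

**Theorem 3.** Let $0.9\le\lambda<1$ and consider (4) with

$$A=\begin{bmatrix}\lambda&0\\0&1/3\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad\mathcal U=\{0,2\}, \tag{6}$$

so that $\kappa=\log2/\log(1/\lambda)$.

(i) The system is separated, and $R(\epsilon)=\Theta(\epsilon^{-d})$ with $d=\log_3(6\lambda)<1.64$.

(ii) It has $\epsilon$-fine robust bisimulations with $O(\epsilon^{-\kappa})$ rectangular classes.

(iii) In every $\epsilon$-fine robust bisimulation with $\epsilon\le1$, the union of the class boundaries has length at least $\epsilon^{1-\kappa}/12$. Writing the classes as finite unions of convex sets requires at least $\epsilon^{-\kappa}/48$ sets in total.

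Next we answer Problem 2 in the negative. For scalar systems, the failure begins exactly at $q|A|=1$.

**Theorem 4.**

(i) If (4) is scalar and $0<q|A|<1$, then for $\epsilon<\operatorname{diam}K$, whether or not the system is separated,

$$R(\epsilon)\le\Big(1+\frac1{1-q|A|}\Big)\nu(\epsilon).$$

(ii) Let $\phi:(0,1)\to(0,\infty)$ be any function. For a residual set of $\tau\in(3,4)$, the system

$$x_{t+1}=x_t/3+u_t,\qquad u_t\in\{0,1,\tau\}, \tag{7}$$

has $R(\epsilon)<\infty$ for every $\epsilon>0$, but $R(\epsilon)>\phi(\epsilon)$ for arbitrarily small values of $\epsilon$.

## 5 Constructive Algorithms

We treat two cases in parallel:

- **(L)** the system is linear and $A$ is invertible;
- **(S)** the system is separated.

In both cases, fix $\Lambda$ as in (5). Fix positive integers $p$ and $b$ such that every $f_w$ with $|w|=p$ has Lipschitz constant at most $1/8$, and $2^b\ge2\Lambda^{2p}$.

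The observer is a chain of stages. A stage of *order* $\ell$ improves the accuracy by $\ell$ bits and uses the parameters

$$L=p\ell,\qquad J=n(L+1)+1,\qquad\gamma=(2L+3)2^{-\ell}.$$

Choose $\ell_0\ge3$ so that $\gamma<1/(4J)$ for every $\ell\ge\ell_0$. In case (S), also require $2^{-\ell_0}<\Delta$, where $\Delta$ is the least distance between two of the sets $f_u(K)$.

Each stage contains a quantizer that avoids thresholds to which its input has recently been close. Say that $v\in\mathbb R^n$ is *$\delta$-near* $\theta$ if some coordinate of $v$ is at distance at most $\delta$ from $\theta+\mathbb Z$.

**Algorithm A: Quantizing a sequence $v_t\in\mathbb R^n$**

1. Once and for all, choose independent thresholds $\theta_1,\dots,\theta_J$, with $\theta_i$ uniform on $[(i-1)/J,\,(i-\frac12)/J]$.
2. Maintain timers $T_t(i)$. Set $T_t(i)=0$ if $v_t$ is $\gamma$-near $\theta_i$. Otherwise set $T_t(i)=\min\{T_{t-1}(i)+1,L+1\}$.
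3. Call $i$ *free* at time $t$ if $T_t(i)=L+1$, and let $i(t)$ be the least free index.
4. Output $z_t=\lfloor v_t-\theta_{i(t)}\mathbf 1\rfloor$.

In case (L), call a pair of integers $(s,\ell)$ *good* if some $\xi\in[2^{s-\ell-1},2^{s-\ell+1}]$ and some vectors $g_j(u)\in\mathbb Z^n$ satisfy

$$\|\xi A^{-j}Bu-g_j(u)\|\le2^{-\ell}\qquad(1\le j\le2L,\ u\in\mathcal U). \tag{8}$$

In case (S), call every pair good, and take $\xi=2^{s-\ell}$ and $g_j(u)=0$. By Lemma 1 below, there is $s_0\ge0$ such that $(s,\ell_0)$ is good for all $s\ge s_0$.

**Algorithm B: Constructing an observer for an integer target $s^*\ge s_0$**

1. Start with the observer that stores the word $w$ of the last $k_0$ inputs and outputs a point of $f_w(K)$. Choose $k_0$, independently of $s^*$, so that its error is at most $2^{-s_0}$. Set $s=s_0$.
2. If $s^*-s<b\ell_0$, return the current observer.
3. Take the largest $\ell$ such that $b\ell\le s^*-s$ and $(s,\ell)$ is good. Fix corresponding $\xi$ and $g_j$, independently of all random choices.
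4. Apply Algorithm A, with new independent thresholds, to $v_t=\xi\hat x_t$. Add to the observer's state the timers $T_t$ and the registers
$$r_{t,0}=z_t,\qquad r_{t,j}=r_{t-1,j-1}+g_j(u_{t-1})\quad(1\le j\le L).$$
In case (S), also store $w=u_{t-L}\cdots u_{t-1}$.
5. The enlarged observer has estimate $A^Lr_{t,L}/\xi$ in case (L), and $f_w(r_{t,L}/\xi)$ in case (S).
6. Replace $s$ by $s+\ell$ and go to Step 2.

The observer has many registers, but few combinations of their values occur. We shall see that an approximate value of $x_t$ determines all of them up to a number of alternatives that is bounded on average.

## 6 Derivation of Main Results

### 6.1 Derivation of Theorem 1

We first show that few pairs fail to be good.

**Lemma 1.** For each $\ell\ge1$, there are at most $4pnq\ell^2$ integers $s$ for which $(s,\ell)$ is not good.

*Proof.* Only case (L) needs an argument. Collect the entries of the vectors $A^{-j}Bu$ in (8) into a vector $\alpha\in\mathbb R^D$, where $D=2Lnq$. The claimed bound equals $2D\ell$. If it fails, there are $D\ell+1$ exceptional integers $s$ of the same parity.

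Form the $2^{D\ell+1}$ subset sums of the corresponding numbers $2^{s-\ell}$. Divide $\mathbb R^D/\mathbb Z^D$ into $2^{D\ell}$ cubes of side $2^{-\ell}$. Two of the sums, multiplied by $\alpha$, fall in the same cube. Their absolute difference $\xi$ satisfies (8) for suitable $g_j(u)$.

Let $s$ be the largest integer belonging to just one of the two subsets. Since $\sum_{i\ge1}4^{-i}=1/3$, we have $\frac23\,2^{s-\ell}\le\xi\le\frac43\,2^{s-\ell}$. Thus $(s,\ell)$ is good, a contradiction. ∎

Next, we bound the number of ways the quantizer can respond to inputs close to a given sequence modulo $\mathbb Z^n$.

**Lemma 2.** For $\ell\ge\ell_0$, Algorithm A has the following properties.

(a) A free index always exists, $\|z_t-v_t\|\le2$, and $(T_t,z_t)$ is a function of $v_{t-L},\dots,v_t$.

(b) Fix $y_0,\dots,y_{2L}\in\mathbb R^n$. Let the sequence $v$ and the vectors $G_0,\dots,G_{2L}\in\mathbb Z^n$ range over all choices satisfying

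$$\|v_{t-j}+G_j-y_j\|\le\gamma\qquad(0\le j\le2L). \tag{9}$$

Then $(T_t,\,z_t+G_0,\dots,z_{t-L}+G_L)$ takes at most $W$ values. Here $W$ depends only on the $y_j$ and the thresholds, and

$$\mathbb E\,W\le\exp(c\,\ell^72^{-\ell})$$

with $c$ depending only on $n$ and $p$.

*Proof.* (a) The timer $T_t(i)$ is the least $j\in\{0,\dots,L\}$ for which $v_{t-j}$ is $\gamma$-near $\theta_i$, or $L+1$ if there is none. Distinct thresholds are at distance at least $1/(2J)>2\gamma$ modulo 1. Hence each of the $n(L+1)$ coordinates of $v_{t-L},\dots,v_t$ prevents at most one index from being free. Since $J>n(L+1)$, a free index exists. The other assertions are immediate.

(b) Call $i$ *exposed* if some $y_j$ is $2\gamma$-near $\theta_i$. These events are independent for different $i$, and each has probability at most $\pi_0=8nJ(2L+1)\gamma$.

If $i$ is not exposed, (9) shows that none of $v_{t-2L},\dots,v_t$ is $\gamma$-near $\theta_i$. Then $i$ is free at all times in $[t-L,t]$.

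For any $i$, the times in $[t-L,t]$ at which it is free form an interval, possibly empty. Indeed, suppose it is free at two such times $t_1<t_2$. Then no input is $\gamma$-near $\theta_i$ during

$$[t_1-L,t_1]\cup[t_2-L,t_2]=[t_1-L,t_2],$$

so $i$ is free at every time between them. There are at most $(L+2)^2$ possible intervals, and $L+2$ possible values of $T_t(i)$.

Consequently, if $e$ indices are exposed, the data $(T_t,i(t),\dots,i(t-L))$ take at most $W=(L+2)^{3e}$ values. These data determine the tuple in the statement. To see this, note that $v_{t-j}+G_j$ is not $\gamma$-near $\theta_{i(t-j)}$, so (9) gives

$$z_{t-j}+G_j=\lfloor y_j-\theta_{i(t-j)}\mathbf 1\rfloor\qquad(0\le j\le L).$$

Finally,

$$\mathbb E\,W\le\big(1+\pi_0(L+2)^3\big)^J\le\exp\big(8nJ^2(2L+1)(L+2)^3\gamma\big),$$

and the exponent is at most $c\,\ell^72^{-\ell}$. ∎

We now analyze one stage of Algorithm B.

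**Lemma 3.** Suppose that a stage $(s,\ell)$ receives an observer with error at most $2^{-s}$ and memory $k$.

(a) For every choice of thresholds, it produces an observer with error at most $2^{-s-\ell}$ and memory $k+2L$.

(b) Let $E\subset K$ be nonempty, with diameter at most $2^{-s^*}$. Over all histories with $x_t\in E$, the data added by the stage take at most $W_E$ values. The random variable $W_E$ depends on no thresholds other than those of this stage, and $\mathbb E\,W_E\le\exp(c\,\ell^72^{-\ell})$.

*Proof.* The new state can be updated from its previous value and the latest input. For $0\le j\le2L$, put

$$G_{t,j}=\sum_{i=1}^jg_i(u_{t-j+i-1}),\qquad Y_{t,j}=\begin{cases}\xi A^{-j}x_t&\text{in case (L)},\\ \xi x_{t-j}&\text{in case (S)}.\end{cases}$$

Then $r_{t,j}=z_{t-j}+G_{t,j}$ for $j\le L$. With Lemma 2(a), this proves the memory bound.

We have $\|v_{t-j}-\xi x_{t-j}\|\le\xi2^{-s}\le2\cdot2^{-\ell}$. In case (L) we also have

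$$A^{-j}x_t=x_{t-j}+\sum_{i=1}^jA^{-i}Bu_{t-j+i-1}.$$

Using (8) in that case, we obtain in both cases

$$\|v_{t-j}+G_{t,j}-Y_{t,j}\|\le(2L+2)2^{-\ell}\qquad(0\le j\le2L). \tag{10}$$

In particular, $\|r_{t,L}-Y_{t,L}\|\le2+\gamma\le3$. The formula in Step 5 would return exactly $x_t$ if $r_{t,L}$ were replaced by $Y_{t,L}$. Hence the new error is at most

$$3\cdot8^{-\ell}/\xi\le6\cdot2^{-s-2\ell}\le2^{-s-\ell}.$$

This proves (a).

For (b), the inequality $b\ell\le s^*-s$ and the choice of $b$ give

$$\Lambda^{2L}2^{-s^*}\le2^{-s-\ell}. \tag{11}$$

Fix one history, marked with primes, for which $x'_t\in E$. Consider any history with $x_t\in E$.

In case (L), $\|A^{-j}(x_t-x'_t)\|\le\Lambda^j2^{-s^*}$.

In case (S), two states in $K$ at distance less than $\Delta$ have the same preceding input. By (5), (11) and induction on $j$, the two histories share their last $2L$ inputs and satisfy $\|x_{t-j}-x'_{t-j}\|\le\Lambda^j2^{-s^*}$ for $j\le2L$. In particular, $E$ determines the stored word $w$.

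In both cases, therefore,

$$\|Y_{t,j}-Y'_{t,j}\|\le\xi2^{-s-\ell}\le2^{-\ell}.$$

Together with (10), this is (9) with $y_j=Y'_{t,j}$ and $G_j=G_{t,j}$. These $y_j$ do not depend on the incoming observer. Lemma 2(b) completes the proof. ∎

*Proof of Theorem 1.* First assume (L) or (S). The sequence of pairs $(s,\ell)$ in Algorithm B is deterministic, $s$ increases strictly, and every order is at least $\ell_0$.

If a stage has order $\ell$, maximality in Step 3 implies that either $(s,\ell+1)$ is not good or $b\ell\le s^*-s<b(\ell+1)$. By Lemma 1, at most $4pnq(\ell+1)^2+b$ stages have order $\ell$.

Cover $K$ by $\nu(2^{-s^*})$ nonempty subsets $E$ of diameter at most $2^{-s^*}$. The final observer has size at most

$$q^{k_0}\sum_E\ \prod_{\text{stages}}W_E.$$

For each $E$, the factors are independent by Lemma 3(b). The expectation of this bound is therefore at most

$$q^{k_0}\,\nu(2^{-s^*})\exp\Big(c\sum_{\ell\ge\ell_0}\big(4pnq(\ell+1)^2+b\big)\ell^72^{-\ell}\Big)=C_1\nu(2^{-s^*}).$$

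The series converges, so $C_1$ is finite and independent of $s^*$. Some choice of thresholds gives size at most $C_1\nu(2^{-s^*})$.

By Lemma 3(a), the error is at most $2^{b\ell_0-s^*}$. The orders sum to at most $s^*$, so the memory is at most $k_0+2ps^*$. Take the least $s^*$ with $2^{b\ell_0-s^*}\le\epsilon$. By (3), $\nu(2^{-s^*})\le2^{n(b\ell_0+1)}\nu(\epsilon)$, which proves the upper bounds.

For a linear system with singular $A$, split $A$ into an invertible part and a nilpotent part. The nilpotent component of $x_t$ is determined by the last $n$ inputs, and storing these multiplies the size by at most $q^n$. The attractor of the invertible part is a linear image of $K$, so its covering number is $O(\nu(\epsilon))$ by (3). Applying case (L) to that part gives the result.

Finally, the closed balls of radius $\epsilon$ about the estimates of any observer with error at most $\epsilon$ cover $K$. Its size is thus at least $\nu(2\epsilon)\ge2^{-n}\nu(\epsilon)$. ∎

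### 6.2 Derivation of Theorem 2

*Proof.* Let $\beta<1$ be a common contraction factor in $\|\cdot\|_*$, and let $\mathbb B_\delta$ be the open ball of radius $\delta$ about 0 in this norm. Choose $\delta$ so that the sets $f_u(K)+\mathbb B_\delta$ are pairwise disjoint. Choose a finite set $F\subset K$ with $K\subset F+\mathbb B_{(1-\beta)\delta}$, and put $V=F+\mathbb B_\delta$. Then $K\subset V$ and

$$f_u(V)\subset f_u(K)+\mathbb B_{\beta\delta}\subset V.$$

By injectivity and induction, the open sets $f_w(V)$ with $|w|=k$ are pairwise disjoint for every $k$. They cover $K$.

Take an observer from Theorem 1 with error at most $\epsilon/4$. Choose $k=O(\log(1/\epsilon))$, at least as large as its memory, so that each $f_w(V)$ with $|w|=k$ has diameter at most $\epsilon/4$. Write $\sigma(w)$ for the observer's state after $w$. For each observer state $\zeta$, define

$$\mathcal X_\zeta=\bigcup\{f_w(V):|w|=k,\ \sigma(w)=\zeta\}.$$

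These sets are open, disjoint, and cover $K$. Moreover,

$$f_u(f_w(V))\subset f_{w_2\cdots w_ku}(V),$$

and $\sigma(w_2\cdots w_ku)$ depends only on $\sigma(w)$ and $u$. Thus every $f_u$ maps every class into a class.

Each $f_w(V)$ contains a state whose history ends in $w$. Hence $\mathcal X_\zeta$ lies within $\epsilon/2$ of the estimate attached to $\zeta$, and has diameter at most $\epsilon$. There are at least two classes once $\epsilon<\operatorname{diam}K$, and there are $O(\nu(\epsilon))$ of them by (3).

In the linear case, use the polyhedral norm of Section 3.1. The classes are then unions of $|F|q^k=\epsilon^{-O(1)}$ open polytopes in total. ∎

### 6.3 Derivation of Theorem 3

*Proof.* Translate the state so that the inputs become $\pm1$. Write

$$f_w\big([-2,2]\times[-\tfrac32,\tfrac32]\big)=I_w\times H_w.$$

The strip $\mathbb R\times H_w$ contains $f_w(K)$. The $2^k$ strips with $|w|=k$ have height $3^{1-k}$ and are at mutual distance at least $3^{1-k}$. Also $H_{vw}\subset H_w$ for every word $v$.

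(i) The strips with $|w|=1$ show that the system is separated. Since $\lambda\ge1/2$, the horizontal projection of $K$ is an interval of length $2/(1-\lambda)$. Let $3^{-k-1}\le\epsilon<3^{-k}$. Covering one set $f_w(K)$ with $|w|=k$ takes $\Theta((3\lambda)^k)$ sets of diameter $\epsilon$, and no such set meets two strips. Therefore $\nu(\epsilon)=\Theta((6\lambda)^k)=\Theta(\epsilon^{-d})$. Now apply Theorem 2.

(ii) The rectangle $V=(-\frac2{1-\lambda},\frac2{1-\lambda})\times(-2,2)$ contains $K$, and its two images are disjoint subsets of it. The $2^k$ rectangles $f_w(V)$ with $|w|=k$ form a robust bisimulation, with diameters $O(\lambda^k)$.

(iii) Let $\Gamma$ be the union of the class boundaries. A *fibre* of $w$ is a segment $\{x\}\times H_w$ with $x\in I_w$. Call it *clean* if it misses $\Gamma$. A clean fibre that meets a class lies in that class, by connectedness.

Call $w$ *light* if $\Gamma\cap(\mathbb R\times H_w)$ has length less than $\lambda^{|w|}/2$. Projection does not increase length. For a light word, the abscissas of the fibres that are not clean therefore have measure less than $\lambda^{|w|}/2$.

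*Claim: all clean fibres of a light word lie in one class.*

For all sufficiently long $w$, the whole rectangle $I_w\times H_w$ lies in one class. Indeed, these rectangles shrink uniformly and approach the compact set $K$, which the open classes cover. We now argue by downward induction, from length $|w|+3$ to length $|w|$.

Consider the three words $v\in\{\pm1\}^3$ whose letters sum to $+1$. Their intervals $I_v$ have centers

$$1+\lambda-\lambda^2,\qquad1-\lambda+\lambda^2,\qquad-1+\lambda+\lambda^2.$$

These lie in $[0.71,1.09]$, and the half-length is $2\lambda^3\ge1.458$. So each $I_v$ contains $[-\frac13,2]$. By symmetry, the three words with sum $-1$ have $I_v\supset[-2,\frac13]$.

Let $w$ be light. In each group of three words, the strips of the words $vw$ are disjoint and lie in the strip of $w$. One of them meets $\Gamma$ in length less than $\lambda^{|w|}/6\le\lambda^{|w|+3}/2$. Thus there are light words $v_+w$ and $v_-w$, one from each group. By induction, their clean fibres lie in classes $\mathcal X_+$ and $\mathcal X_-$, respectively.

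Parametrize $I_w$ by $[-2,2]$ through $f_w$. A clean fibre of $w$ with parameter in $[-\frac13,2]$ contains a clean fibre of $v_+w$, so it lies in $\mathcal X_+$. Likewise, one with parameter in $[-2,\frac13]$ lies in $\mathcal X_-$. The parameters in $[-\frac13,\frac13]$ correspond to abscissas of measure $\frac23\lambda^{|w|}$, so one of these fibres is clean. Hence $\mathcal X_+=\mathcal X_-$, which proves the claim.

Since $I_w$ has length $4\lambda^{|w|}$, a light word forces a class of diameter greater than $3\lambda^{|w|}$. Let $k$ be the largest integer with $3\lambda^k\ge\epsilon$. Then no word of length $k$ is light, and $2^{k+1}>(3/\epsilon)^\kappa$. Summing over the disjoint strips,

$$\operatorname{length}(\Gamma)\ge\frac{2^k\lambda^k}2\ge\frac{2^k\epsilon}6\ge\frac{\epsilon^{1-\kappa}}{12}.$$

A convex subset of a class lies in a square of side $\epsilon$, so its boundary has length at most $4\epsilon$. If the classes are finite unions of convex sets, the boundaries of these sets cover $\Gamma$. There must be at least $\epsilon^{-\kappa}/48$ of them. ∎

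### 6.4 Derivation of Theorem 4

**Lemma 4.** For a bi-Lipschitz system (2), $R(\epsilon)<\infty$ for all $\epsilon>0$ if and only if $K$ is totally disconnected.

*Proof.* A connected subset of $K$ lies in one class of any robust bisimulation, which proves necessity.

For sufficiency, take a large open $\|\cdot\|_*$-ball $V\supset K$ with $f_u(V)\subset V$ for all $u$. The invariant open set $\bigcup_{|w|=k}f_w(V)$ has finitely many components, and each $f_u$ maps components into components. Suppose that some component had diameter greater than $\epsilon$ for every $k$. A subsequence of their closures would converge, in the Hausdorff metric, to a connected subset of $K$ of diameter at least $\epsilon$. This is impossible. For $\epsilon<\operatorname{diam}K$, the components therefore form the required bisimulation for some $k$. ∎

**Lemma 5.** If a robust bisimulation has $N$ classes and $|w|\ge N^2$, then $f_w$ maps all classes into a single class.

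*Proof.* Otherwise, follow two classes whose images under $f_w$ lie in different classes. Their images lie in different classes after every prefix of $w$, and some ordered pair of classes occurs twice. Hence there are distinct classes $\mathcal X,\mathcal X'$ and a nonempty word $v$ with $f_v(\mathcal X)\subset\mathcal X$ and $f_v(\mathcal X')\subset\mathcal X'$.

All orbits of $f_v$ converge to its fixed point, which lies in $K$. The open class containing this point meets both $\mathcal X$ and $\mathcal X'$, a contradiction. ∎

*Proof of Theorem 4(i).* Take a bounded open interval $I\supset K$ with $f_u(I)\subset I$ for all $u$. Since $q|A|<1$, the set $K$ has measure zero. For $\theta$ uniform on $[0,\epsilon]$, the grid $\theta+\epsilon\mathbb Z$ therefore misses $K$ almost surely. In that event, put

$$F=\{x\in I:f_w(x)\in\theta+\epsilon\mathbb Z\text{ for some word }w,\text{ possibly empty}\}.$$

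This set misses $K$. It is finite, because $f_w(I)$ misses the grid for all long $w$. The set $I\setminus F$ is invariant, so its components that meet $K$ form an $\epsilon$-fine robust bisimulation.

An interval $E$ of length $\epsilon$ meets at most $1+|F\cap E|$ components, and

$$\mathbb E\,|F\cap E|\le\sum_w|A|^{|w|}=\frac1{1-q|A|}.$$

Sum over a cover of $K$ by $\nu(\epsilon)$ such intervals. ∎

*Proof of Theorem 4(ii).* Write $K_\tau$ and $R_\tau$ for the attractor and the function $R$ of (7). We use the following result of Kenyon [9]: *if $\tau$ is irrational, the set $\{\sum_{i\ge1}3^{-i}d_i:d_i\in\{0,1,\tau\}\}$ has Lebesgue measure zero.* By Lemma 4, $R_\tau(\epsilon)<\infty$ for every irrational $\tau$ and every $\epsilon$.

*Step 1: nearby images of the attractor intersect.* We have $0\in K_\tau\subset[0,3\tau/2]$. The set $K_\tau-K_\tau$ is the attractor for the ratio $1/3$ and the inputs $0,\pm1,\pm(\tau-1),\pm\tau$. Consecutive inputs differ by at most $\tau$, so $[-3\tau/2,3\tau/2]$ is the union of its own images. By uniqueness of the attractor, this interval equals $K_\tau-K_\tau$. Put $h_k(\tau)=3^{1-k}\tau/2$. For words $v,w$ of length $k$, we obtain

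$$|f_v(0)-f_w(0)|\le h_k(\tau)\quad\Longrightarrow\quad f_v(K_\tau)\cap f_w(K_\tau)\ne\varnothing. \tag{12}$$

*Step 2: a dense set of parameters gives intervals.* Let $\tau_0=m_2/m_1\in(3,4)$, with positive integers $m_1\equiv1\pmod3$ and $m_2\equiv5\pmod6$. Such ratios are dense in $(3,4)$.

The numbers $0,m_1,m_2$ represent all residues modulo 3. Hence the closed set $\frac{m_1}3K_{\tau_0}+\mathbb Z$ contains every triadic rational, and equals $\mathbb R$. By Baire's theorem, $K_{\tau_0}$ contains a closed interval $I$ of length $|I|>0$.

*Step 3: long chains survive perturbation.* Fix $\epsilon<\min\{1,|I|/2\}$. Choose $k\ge\phi(\epsilon)^2$ so large that $h=h_k(\tau_0)<|I|/4$.

At the parameter $\tau_0$, the intervals $[f_w(0),f_w(0)+h]$ with $|w|=k$ cover $I$. List the points $f_w(0)$ that lie in $I$ in increasing order, and let $w^1,\dots,w^M$ be corresponding words. Consecutive points differ by at most $h$, and the first and last lie within $h$ of the endpoints of $I$.

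All these points belong to $3^{1-k}m_1^{-1}\mathbb Z$, whereas $h$ does not, because $m_2$ is odd. So at $\tau=\tau_0$ we have the strict inequalities

$$|f_{w^{i+1}}(0)-f_{w^i}(0)|<h_k(\tau)\quad(1\le i<M),\qquad|f_{w^M}(0)-f_{w^1}(0)|>\epsilon.$$

They persist for all $\tau$ in a neighborhood of $\tau_0$.

For such a $\tau$, consider a robust bisimulation with at most $\phi(\epsilon)$ classes. By Lemma 5, each $f_{w^i}(K_\tau)$ lies in one class. By (12), this is the same class for all $i$, and its diameter exceeds $\epsilon$. Thus $R_\tau(\epsilon)>\phi(\epsilon)$ throughout the neighborhood.

*Step 4: conclusion.* For each positive integer $j$, Steps 2 and 3 show that

$$\{\tau\in(3,4):R_\tau(\epsilon)>\phi(\epsilon)\text{ for some }\epsilon<1/j\}$$

contains a dense open set. The intersection of these sets with the irrationals is residual, and all its members have the stated properties. ∎

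## 7 Illustrative Examples

**Example 1.** The separated system of [1, Example 4] has five inputs and eigenvalues $1/4$ and $1/10$. Its exponent (1) is $\kappa=\log_45\approx1.161$. Its attractor is covered by $5^k$ parallelograms with sides $O(4^{-k})$ and $O(10^{-k})$, so $\nu(10^{-k})=O(12.5^k)$. Theorem 2 gives $R(\epsilon)=O(\epsilon^{-1.097})$.

**Example 2.** Take $\lambda=0.99$ in (6). Then $\kappa\approx68.97$ and $d\approx1.622$. Algorithm 2 of [1] uses at least on the order of $\epsilon^{-\kappa}$ classes, whereas the optimum has order $\epsilon^{-d}$. By Theorem 3, however, no robust bisimulation with convex classes improves on the exponent $\kappa$. As $\lambda\to1$, $\kappa$ tends to infinity while $d$ stays below $1.64$.

**Example 3.** Take $\phi(\epsilon)=\exp(\exp(1/\epsilon))$ in Theorem 4(ii). The resulting scalar systems have observers of error $\epsilon$ and size $O(1/\epsilon)$, by Theorem 1. They also have robust bisimulations at every resolution, but along a sequence of resolutions these need more than $\exp(\exp(1/\epsilon))$ classes.

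## 8 Conclusions

For separated systems, an exact robust bisimulation needs only a constant factor more classes than a cover of the attractor at the same resolution. The exponent of the construction in [1] can nevertheless be necessary for the number of convex pieces. Separation also cannot be weakened to total disconnectedness without losing every general growth bound.

The lower bounds of Theorems 3 and 4 rely on the classes being open and covering the attractor. Our constants depend on the system and have not been optimized. We do not know whether one bisimulation can attain the optimal orders for classes and convex pieces simultaneously, or how fast $R(\epsilon)$ can grow for a totally disconnected attractor with rational data.
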